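# Finite-Width Langevin Training is Infinite-Width Training on Perturbed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory describes the training of two-layer networks at infinite width, but the general bounds that transfer its conclusions to width $N$ grow exponentially with the training time $T$. We determine when this cost can be avoided for Langevin training with bounded Lipschitz neurons at temperature $\lambda$. Let $\tau=\max\{1,T/(2\lambda)\}$. We prove that, up to an error $O(\sqrt{\tau/N})$, the width-$N$ trajectory is an exact infinite-width trajectory for labels perturbed by the same amount. This requires no stability or log-Sobolev assumption and does not depend on the dimension or the sample size. As a consequence, the best constant $K$ in a propagation of chaos bound $K/\sqrt N$ satisfies $(\kappa-1)/\sqrt\tau\le K\le C\kappa^2\tau^{3/2}$, where $\kappa$ is the condition number of the infinite-width dynamics with respect to the labels. We also construct smooth square-loss problems, of size and horizon polynomial in $k$, that need width larger than $2^k$, both without noise and at inverse-polynomial temperature.

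## 1 Introduction

A two-layer network in the mean-field scaling averages the outputs of $N$ neurons. Under gradient flow, with or without Langevin noise, the neurons interact only through the residual, and as $N\to\infty$ their distribution follows a deterministic equation [5, 16]. Unlike the kernel limit, this limit lets neurons learn features, and it has become a standard model of feature learning. A theorem about the limit describes a real network only if a moderate width is enough to follow it.

Results that compare the two are known as *propagation of chaos*. The general bound on the error at time $T$ is $e^{CT}/\sqrt N$ [15, 16], so polynomial width is justified only for logarithmic time. Many learning problems have a long initial plateau and need time polynomial in the dimension. Glasgow, Wu and Bruna [10] took up the question of when polynomial width suffices over such horizons, and controlling this error remains a major obstacle to finite-width convergence guarantees [22].

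The known polynomial bounds rest on sufficient conditions, such as local strong convexity, fast decay of the loss, or a good log-Sobolev constant. To our knowledge, three questions have remained unanswered. What does a network of polynomial width do when these conditions fail? Which condition is both necessary and sufficient? Could noise and convexity of the loss be enough by themselves?

We answer these questions for Langevin training with bounded Lipschitz neurons. Write $\tau=\max\{1,T/(2\lambda)\}$, so that the temperature $\lambda$ may be polynomially small.

1. A network of width $N$ always follows *some* infinite-width trajectory, namely one whose labels are perturbed by $O(\sqrt{\tau/N})$ (Theorem 8). Every infinite-width guarantee that tolerates label errors of size $\eta$ therefore holds at width $O(\tau/\eta^2)$.
2. When $\tau$ is polynomial, a bound $\mathrm{poly}/\sqrt N$ holds if and only if the condition number $\kappa$ of the infinite-width dynamics is polynomial (Theorem 11).
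3. Noise and convexity are not enough: exponential width can be necessary (Theorem 13).

The first result comes from treating the neurons as the protected units of a privacy analysis. One neuron changes the drift of each of the others by at most $1/N$, and the Langevin noise hides this change. The residual therefore cannot overfit the particular neurons that generate it.

### 1.1 Related work

The classical proof of propagation of chaos couples the particles to independent copies and applies Grönwall's lemma [20]. It was adapted to two-layer networks in [16] and made dimension-free in [15]. Entropy methods give sharp rates in $N$ [13], with constants that are in general exponential in $T$. Tanaka [21] wrote the particle system exactly as a mean-field equation driven by the empirical law of the noise. Our representation keeps the true law of the noise and moves the error into the labels.

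For Langevin training, uniform-in-time results were proved under log-Sobolev inequalities [4, 18, 19]. Their transient terms decay at a rate set by the log-Sobolev constant, which can be exponentially small in $1/\lambda$. For noiseless training, [10] obtained polynomial bounds under stability and local strong convexity assumptions. Glasgow and Bruna [9] obtained uniform bounds when the limiting loss decays faster than $t^{-2}$ after a logarithmic burn-in. Outside learning theory, linearized stability has been used to study the long-time behaviour of mean-field diffusions [6, 7], and instabilities are known to break the mean-field limit of Vlasov systems [11].

Our proof borrows three ideas from differential privacy. The first is to read the noise already present in an iteration as an adaptive composition of Gaussian mechanisms. This was done for Langevin dynamics in [23], and for randomized value iteration in [14] using Rényi composition [17]. The second is the billboard argument [12], in which each unit's output is computed from its own data and a shared private signal. The third is that privacy prevents overfitting [1, 8]. We prove the version we need by a moment recursion in the style of [3].

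## 2 Models and preliminaries

Let $\mathcal H$ be a separable real Hilbert space, such as $L^2$ of a population or empirical input distribution. Let $\mathbb H=L^2([0,T];\mathcal H)$, with the time-averaged norm
$$\|h\|_T^2=\frac1T\int_0^T\|h_t\|^2\,dt .$$
For a random vector, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. A *test map* is a measurable map from $C([0,T];\mathbb R^d)$ to the unit ball of a separable Hilbert space. We write $\nu\varphi=\int\varphi\,d\nu$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Network and training dynamics

A neuron is a map $\phi:\mathbb R^d\to\mathcal H$ with
$$\|\phi(w)\|\le1,\qquad \|\nabla\phi(w)\|_{\rm op}\le 1 .$$
For example, $\phi(w)$ may be the function $x\mapsto\tanh(w\cdot x)$ on standard Gaussian inputs. Let $G:\mathbb R^d\to\mathbb R$ be a regularizer. We assume that $\phi$ and $G$ have bounded continuous second derivatives. The size of these derivatives does not enter Theorems 8 and 11.

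Given labels $y\in\mathbb H$, the network of width $N$ evolves by
$$dX^i_t=-\big[\nabla G(X^i_t)+\nabla\phi(X^i_t)^*(f^N_t-y_t)\big]dt+\sqrt{2\lambda}\,dB^i_t,\qquad f^N_t=\frac1N\sum_{i=1}^N\phi(X^i_t). \tag{1}$$
The $X^i_0$ are i.i.d. with an arbitrary law $\mu_0$, and the $B^i$ are independent Brownian motions. For constant $y$, this is mean-field Langevin training on the square loss. Except in Theorem 13, we assume $\lambda>0$ and set $\tau=\max\{1,T/(2\lambda)\}$.

**Remark 1.** The bounds of one are a normalization. Replacing $(\phi,y,G,T,\lambda)$ by $(\phi/m,\ y/m,\ G/m^2,\ m^2T,\ \lambda/m^2)$ changes only the units of time and output.

### 2.2 Adaptive composition of Gaussian noise

The next lemma is the continuous-time form of Rényi composition for Gaussian mechanisms. The proofs of Lemmas 2–4 are in the appendix.

**Lemma 2.** Let $P,P'$ be the path laws of two well-posed equations with the same initial law, the same noise $\sqrt{2\lambda}\,dB$, and drifts $b,b'$. Suppose $|b_t-b'_t|\le\beta_t$ everywhere, where $\beta$ is deterministic and $\rho=\frac1{2\lambda}\int_0^T\beta_t^2dt$ is finite. Under $P$, the density $L=dP'/dP$ and the variable $M=(2\lambda)^{-1/2}\int_0^T(b'-b)\cdot dB$ satisfy:

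- (a) $\|L-1\|_{L^1}\le\sqrt\rho$ and $\|L-1\|^2_{L^2}\le e^\rho-1$;
- (b) $\|L-1\|_{L^p}\le7\sqrt{p\rho}$ if $p\ge2$ and $p\rho\le1$;
- (c) $\|L-1-M\|_{L^2}\le\rho$ if $\rho\le1$.

### 2.3 The infinite-width limit and its condition number

For a deterministic residual $r\in\mathbb H$, let $\nu^r$ be the path law of one neuron driven by $r$:
$$dX_t=-\big[\nabla G(X_t)+\nabla\phi(X_t)^*r_t\big]dt+\sqrt{2\lambda}\,dB_t,\qquad X_0\sim\mu_0. \tag{2}$$
Write $\Phi(r)_t=\mathbb E\,\phi(X_t)$ for its mean output.

**Lemma 3.** Every test map satisfies $\|\nu^r\varphi-\nu^{r'}\varphi\|\le\sqrt\tau\,\|r-r'\|_T$. For each $y\in\mathbb H$, the equation $f=\Phi(f-y)$ has a unique solution.

This solution is the *infinite-width trajectory*, which we denote by $F(y)$. From now on fix $y$, and put $f=F(y)$ and $r^*=f-y$. With $X$ driven by $r^*$, define the linear response operator on $\mathbb H$ by
$$(Rh)_t=\frac1{\sqrt{2\lambda}}\,\mathbb E\Big[\phi(X_t)\int_0^t\nabla\phi(X_s)^*h_s\cdot dB_s\Big]. \tag{3}$$
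An operator is *causal* if its output on $[0,t]$ depends only on its input on $[0,t]$.

**Lemma 4.** We have $\|R\|_{\rm op}\le\sqrt\tau$, and $\mathrm{Id}+R$ has a bounded causal inverse. For every $h\in\mathbb H$,
$$\Phi(r^*+h)=f-Rh+\mathrm{Rem}(h),\qquad \|\mathrm{Rem}(h)_t\|\le2\tau\,\|\mathbf 1_{[0,t]}h\|_T^2 .$$

**Definition 5.** The *condition number*, the *error at width $N$*, and the *propagation of chaos constant* are
$$\kappa=\|(\mathrm{Id}+R)^{-1}\|_{\rm op},\qquad e_N=\big(\mathbb E\|f^N-f\|_T^2\big)^{1/2},\qquad K=\sup_{N\ge1}\sqrt N\,e_N .$$

To first order, changing the labels by $v$ changes the infinite-width residual by $-(\mathrm{Id}+R)^{-1}v$. Thus $\kappa$ measures sensitivity to the labels, and it depends only on the limit. The proof of Lemma 4 also shows that $\kappa\ge1$.

## 3 Propagation of chaos is polynomial exactly when the limit is well conditioned

We first show that the noise hides any single neuron from the others (Lemma 6). We deduce that the neurons behave like an independent sample from $\nu^{r^N}$, even though they produced the residual $r^N=f^N-y$ themselves (Lemma 7). This gives the representation by perturbed labels (Theorem 8), and linearizing it gives the characterization (Theorem 11). We end with upper bounds on $\kappa$ and an example in which it is exponential.

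**Notation for the leave-one-out system.** Let $P$ be the law of the paths $(X^1,\dots,X^N)$ in (1). Define
$$r^-_t=\frac1N\sum_{i\ge2}\phi(X^i_t)-y_t .$$
Let $Q$ be the law of the system in which $r^-$ replaces $r^N$ in all $N$ drifts. Under $Q$, neuron 1 is trained but does not contribute to the output.

**Lemma 6.** Under $Q$, the conditional law of $X^1$ given $(X^i)_{i\ge2}$ is $\nu^{r^-}$. If $p\ge2$ and $p\tau\le N$, then
$$\|dQ/dP-1\|_{L^p(P)}\le7\sqrt{p\tau/N}.$$

*Proof.* Under $Q$, neurons $2,\dots,N$ form a closed system. Their paths, and hence $r^-$, are independent of $(X^1_0,B^1)$. Neuron 1 solves (2) with residual $r^-$, which proves the first claim.

At any fixed configuration, the drift of each neuron differs between the two systems by at most $1/N$. The joint drifts in $\mathbb R^{Nd}$ therefore differ by at most $N^{-1/2}$. Lemma 2(b) applies with $\rho\le\tau/N$. ∎

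The two drifts are compared at the same configuration, so the separation of trajectories plays no role. This is why no factor $e^{CT}$ appears.

**Lemma 7.** For every test map $\varphi$ and every $p\ge2$, under $P$,
$$\Big\|\frac1N\sum_{i=1}^N\varphi(X^i)-\nu^{r^N}\varphi\Big\|_{L^p}\le41\sqrt{\frac{p\tau}N}.$$

*Proof.* Let $D$ be the vector inside the norm, and put $a=\|D\|_{L^p}$ and $\varepsilon=\sqrt{p\tau/N}$. Since $a\le2$, we may assume $\varepsilon\le1$. Define
$$D^-=\frac1N\sum_{i\ge2}\varphi(X^i)-\nu^{r^-}\varphi,\qquad \zeta=\varphi(X^1)-\nu^{r^-}\varphi,\qquad b=\frac{2\sqrt\tau}N .$$
We have $\|r^N-r^-\|_T\le1/N$, so Lemma 3 gives $\|\nu^{r^N}\varphi-\nu^{r^-}\varphi\|\le b/2$ and $\|D-D^-\|\le b$. Also $\|\zeta\|\le2$, $pb\le2\varepsilon^2$ and $b\le\varepsilon$.

Let $J(z)=\|z\|^{p-2}z$. Its derivative has norm at most $(p-1)\|z\|^{p-2}$. Since $D$ is a symmetric function of exchangeable paths,
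$$a^p=\mathbb E\big\langle\varphi(X^1)-\nu^{r^N}\varphi,\ J(D)\big\rangle .$$
We split the right side as
$$\mathbb E\big\langle\nu^{r^-}\varphi-\nu^{r^N}\varphi,J(D)\big\rangle+\mathbb E\big\langle\zeta,J(D)-J(D^-)\big\rangle+\mathbb E\big\langle\zeta,J(D^-)\big\rangle .$$
The first term is at most $ba^{p-1}$, and the second is at most $2pb(a+b)^{p-2}$.

The vector $D^-$ depends only on $(X^i)_{i\ge2}$, so Lemma 6 gives $\mathbb E_Q\langle\zeta,J(D^-)\rangle=0$. By Hölder's inequality and Lemma 6, the third term is
$$\mathbb E\Big[\Big(1-\frac{dQ}{dP}\Big)\big\langle\zeta,J(D^-)\big\rangle\Big]\le14\,\varepsilon\,(a+b)^{p-1}.$$

If $a\le pb$, then $a\le2\varepsilon$ and we are done. Otherwise $(a+b)^j\le e\,a^j$ for $0\le j\le p$. Dividing by $a^{p-2}$ gives
$$a^2\le(1+14e)\,\varepsilon a+4e\,\varepsilon^2\le40\,\varepsilon a+11\,\varepsilon^2,$$
and hence $a\le41\varepsilon$. ∎

**Theorem 8.** For every $N$ and every $y\in\mathbb H$, there is a random $\Delta\in\mathbb H$ such that
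$$f^N=F(y-\Delta)+\Delta .$$
For all $p\ge2$ and $t\le T$, both $(\mathbb E\|\Delta\|_T^p)^{1/p}$ and $\|\Delta_t\|_{L^p}$ are at most $41\sqrt{p\tau/N}$.

*Proof.* Put $g=\Phi(r^N)$ and $\Delta=f^N-g$. Then $g-(y-\Delta)=r^N$, so $g=\Phi(g-(y-\Delta))$. Uniqueness in Lemma 3 gives $g=F(y-\Delta)$ for every realization. For the bounds, apply Lemma 7 to the test maps $x\mapsto(\phi(x_s))_{s\le T}\in\mathbb H$ and $x\mapsto\phi(x_t)\in\mathcal H$. ∎

The theorem transfers guarantees even when the trajectory itself is unstable.

**Corollary 9.** Let $\mathcal G\subset\mathcal H$, and suppose $F(y')_T\in\mathcal G$ whenever $\|y'-y\|_T\le\eta$. If $p\ge2$ and $N\ge(41e)^2p\tau/\eta^2$, then $f^N_T$ is within $\eta$ of $\mathcal G$ with probability at least $1-2e^{-p}$.

*Proof.* By Markov's inequality, each of $\|\Delta\|_T$ and $\|\Delta_T\|$ exceeds $\eta$ with probability at most $e^{-p}$. ∎

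**From perturbed labels to the original labels.** The remainder in Lemma 4 is polynomial in $\tau$. Linear stability therefore controls the nonlinear dynamics in a neighbourhood of inverse-polynomial radius.

**Lemma 10.** If $h=\Phi(r^*+h)-f+u$ and $\|u\|_T<1/(8\kappa^2\tau)$, then $\|h\|_T\le2\kappa\|u\|_T$.

*Proof.* Lemma 4 gives
$$(\mathrm{Id}+R)h=u+\mathrm{Rem}(h). \tag{4}$$
Take $\eta$ with $\|u\|_T<\eta<1/(8\kappa^2\tau)$, and let $n(t)=\|\mathbf 1_{[0,t]}h\|_T$. By causality, $n(t)\le\kappa\eta+2\kappa\tau\,n(t)^2$. This inequality fails if $n(t)=2\kappa\eta$. Since $n$ is continuous and $n(0)=0$, we get $n(T)<2\kappa\eta$. Now let $\eta\downarrow\|u\|_T$. ∎

**Theorem 11.** For every $N$,
$$e_N\le C\kappa\sqrt{\frac\tau N}+\frac{C\kappa^4\tau^3}N,\qquad\text{while}\qquad\liminf_{N\to\infty}\sqrt N\,e_N\ge\frac{\kappa-1}{\sqrt\tau}.$$
Moreover,
$$\frac{\kappa-1}{\sqrt\tau}\le K\le C\kappa^2\tau^{3/2},$$
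and $\|f^N_t-f_t\|_{L^2}\le C\sqrt{\tau/N}+\sqrt\tau\,e_N$ for each $t\le T$.

*Proof.* *Upper bounds.* The difference $h=f^N-f=r^N-r^*$ satisfies the equation of Lemma 10 with $u=\Delta$. Since $\|h\|_T\le2$ always, for $m\in\{1,2\}$ we have
$$\|h\|_T\le2\kappa\|\Delta\|_T+2\big(8\kappa^2\tau\|\Delta\|_T\big)^m .$$
Theorem 8 gives the bound on $e_N$ from $m=2$, and the upper bound on $K$ from $m=1$. Lemma 3 gives $\|h_t\|\le\|\Delta_t\|+\sqrt\tau\|h\|_T$, which proves the last claim.

*Lower bound.* Fix $v\in\mathbb H$ with $\|v\|_T=1$, and fix $\theta\ge0$. Let $\mathbb E_\theta$ refer to training with labels $y'=y+\theta v/\sqrt N$. Let $\Delta$ be given by Theorem 8 for these labels. In this part, $O(\cdot)$ may depend on everything except $N$.

We first show that $\mathbb E_\theta\Delta=O(1/N)$. Run the full system and the leave-one-out system, both with labels $y'$, from the same initial weights and with the same noise. Each neuron's drift differs between them by at most $1/N$. It is also Lipschitz in the maximum distance over neurons, with a time-integrable constant independent of $N$. By Grönwall's lemma, the weights and the residuals of the two systems differ by $O(1/N)$.

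By exchangeability, $\mathbb E_\theta\Delta$ is the mean of $\phi(X^1)-\Phi(r^N)$ in the full system. The corresponding mean in the leave-one-out system is zero by Lemma 6. As $\phi$ and $\Phi$ are Lipschitz, the claim follows.

Next, $h=f^N-y'-r^*$ satisfies the equation of Lemma 10 with $u=\Delta-\theta v/\sqrt N$, and $\|h\|_T\le2+\theta$. Arguing as above, $\mathbb E_\theta\|h\|_T^2=O(1/N)$. Taking expectations in (4) gives
$$\mathbb E_\theta f^N-f=\frac\theta{\sqrt N}\,Sv+O(1/N),\qquad S=\mathrm{Id}-(\mathrm{Id}+R)^{-1}.$$

The joint drifts for $y$ and $y'$ differ by at most $\theta\|v_t\|$, so Lemma 2(a) applies with $\rho\le\theta^2\tau$. Hence
$$\|\mathbb E_\theta f^N-\mathbb E_0f^N\|_T=\big\|\mathbb E_0[(L-1)(f^N-f)]\big\|_T\le(e^{\theta^2\tau}-1)^{1/2}\,e_N .$$
For $\theta>0$ this gives $\liminf_N\sqrt N\,e_N\ge\theta\|Sv\|_T\,(e^{\theta^2\tau}-1)^{-1/2}$. Let $\theta\to0$, take the supremum over $v$, and use $\|S\|_{\rm op}\ge\kappa-1$. ∎

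**The size of the condition number.** Because $\kappa$ belongs to a linear problem, it can be bounded one phase of training at a time. For an interval $I$, let $\kappa_I$ be the norm of $(\mathrm{Id}+\mathbf 1_IR\mathbf 1_I)^{-1}$ on functions supported in $I$. For $X\sim\nu^{r^*}$, let $\Sigma_t$ be the covariance operator of $\phi(X_t)$, and let $\Theta_t=\mathbb E[\nabla\phi(X_t)\nabla\phi(X_t)^*]$ be the tangent kernel.

**Proposition 12.**

- (a) If the intervals $I_1,\dots,I_m$ partition $[0,T]$, then $\kappa\le\prod_j(1+\sqrt\tau\,\kappa_{I_j})$.
- (b) If $\nabla^2(G+\langle r^*_t,\phi\rangle)\succeq-\Lambda_t$ everywhere, with $\Lambda_t\ge0$, then $\kappa_I\le1+\exp(\int_I\Lambda_t\,dt)$.
- (c) If $|I|\,\sup_I\|\Sigma_t\|_{\rm op}\,\sup_I\|\Theta_t\|_{\rm op}\le\lambda/2$, then $\kappa_I\le2$.

For convex $G$, one may take $\Lambda_t$ proportional to $\|r^*_t\|$. Part (b), which uses the mechanism of [9, 10], then covers phases of logarithmic length and phases in which the loss decays like $t^{-2}$. Part (c) covers polynomially long plateaus on which the two kernels are small. By part (a) and Theorem 11, polynomial width suffices for any bounded number of such phases, in any order.

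Some condition on the limit is unavoidable, as the last result shows.

**Theorem 13.** There is an absolute constant $C_0$ such that, for every large $k$, there is an instance of (1) with

- $d=k+2$, $\dim\mathcal H=2k+2$ and $G=0$,
- constant labels with $\|y\|\le1$,
- $\|\nabla^2\phi\|\le1$ and $T\le k^{C_0}$,

for which every $\lambda\in[0,k^{-C_0}]$ and every $N\le2^k$ satisfy
$$\mathbb P\big(\|f^N_T-f_T\|\ge k^{-C_0}\big)\ge\tfrac13 .$$

For $\lambda=0$, the limit $f$ is again the unique solution of $f=\Phi(f-y)$, by the classical Lipschitz theory [20]. The construction releases $k$ coordinates from a saddle, one after another. Each splits the neurons into two groups, and the imbalance between the groups biases the next split more strongly. Proposition 12 and Theorem 13 are proved in the appendix.

## 4 Discussion

We have separated the finite-width error of Langevin training into two factors. Sampling the neurons acts as a label perturbation of size $\sqrt{\tau/N}$, whatever the dynamics do. The infinite-width dynamics then amplify this perturbation by $\kappa$, up to polynomial factors. The exponential in the classical bound is real only when the limit is exponentially sensitive to its own labels, and Theorem 13 shows that this can happen.

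The results have three limitations. Theorems 8 and 11 need positive temperature and bounded neurons, so they do not cover the noiseless flow of [9, 10]. The lower bound in Theorem 11 concerns the constant in the $N^{-1/2}$ rate, and it differs from the leading upper bound by a factor of order $\tau$. Finally, the neuron in Theorem 13 is built for the purpose, and we do not know whether a standard activation on Gaussian inputs can behave in the same way. Estimating $\kappa$ for specific multi-index models is a natural next step.

## References

[1] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[2] E. Carlen, P. Krée. $L^p$ estimates on iterated stochastic integrals. *Annals of Probability*, 1991.

[3] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 2007.

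[4] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

[5] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[6] Q. Cormier. On the stability of the invariant probability measures of McKean–Vlasov equations. arXiv preprint, 2022.

[7] F. Delarue, A. Tse. Uniform in time weak propagation of chaos on the torus. arXiv preprint, 2021.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[9] M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

[10] M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.

[11] D. Han-Kwan, T. Nguyen. Instabilities in the mean field limit. *Journal of Statistical Physics*, 2016.

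[12] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.

[13] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probability and Mathematical Physics*, 2023.

[14] H. Lu, P. Gajane, S. Bai, M. S. Talebi. Randomized least squares value iteration itself is joint differentially private. arXiv:2606.01952.

[15] S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT, 2019.

[16] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

[17] I. Mironov. Rényi differential privacy. CSF, 2017.

[18] A. Nitanda et al. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784.

[19] T. Suzuki, D. Wu, A. Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. NeurIPS, 2023.

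[20] A.-S. Sznitman. Topics in propagation of chaos. École d'Été de Probabilités de Saint-Flour XIX, 1991.

[21] H. Tanaka. Limit theorems for certain diffusion processes with interaction. In *Stochastic Analysis*, 1984.

[22] M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.

[23] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

## A Technical appendix

**Proof of Lemma 2.** Let $M_t$ and $\rho_t$ be the integrals defining $M$ and $\rho$, stopped at time $t$. Then $d\langle M\rangle_t\le d\rho_t$. By Girsanov's theorem, $L=L_T$, where
$$L_t=\exp(M_t-\langle M\rangle_t/2)=1+\int_0^tL_s\,dM_s .$$
Comparing $L_t^p$ with the exponential martingale of $pM$ gives $\mathbb EL_t^p\le e^{p(p-1)\rho_t/2}$ for $p\ge1$. Part (a) follows from the case $p=2$, and from Pinsker's inequality with $\mathrm{KL}(P\|P')\le\rho/2$.

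For (b), a continuous martingale $Y$ started at zero satisfies $\|Y_T\|_{L^p}\le2\sqrt p\,\|\langle Y\rangle_T^{1/2}\|_{L^p}$ for $p\ge2$ [2]. With Doob's inequality, this gives
$$\|L-1\|_{L^p}\le2\sqrt{p\rho}\,\big\|\sup_tL_t\big\|_{L^p}\le4\sqrt e\sqrt{p\rho}\le7\sqrt{p\rho}.$$

For (c), we have $L-1-M=\int_0^T(L_t-1)\,dM_t$. Its second moment is at most $\int_0^T(e^{\rho_t}-1)\,d\rho_t=e^\rho-1-\rho\le\rho^2$. ∎

**Proof of Lemma 3.** The first claim is Lemma 2(a) with $\beta_t=\|r_t-r'_t\|$. Applied on $[0,t]$, the same lemma gives
$$\|\Phi(r)_t-\Phi(r')_t\|^2\le\frac1{2\lambda}\int_0^t\|r_s-r'_s\|^2ds. \tag{5}$$
Iterating (5), the $n$-th iterate of $f\mapsto\Phi(f-y)$ has Lipschitz constant at most $(\tau^n/n!)^{1/2}$. For large $n$ it is a contraction of $\mathbb H$, so there is a unique fixed point. ∎

**Proof of Lemma 4.** Let $\rho_t=\frac1{2\lambda}\int_0^t\|h_s\|^2ds$, which is at most $\tau\|\mathbf 1_{[0,t]}h\|_T^2$. Itô's isometry gives $\|(Rh)_t\|^2\le\rho_t$, and iterating gives $\|R^n\|_{\rm op}^2\le\tau^n/n!$. So $\sum_n(-R)^n$ converges to a causal inverse of $\mathrm{Id}+R$. This inverse has spectrum $\{1\}$, so $\kappa\ge1$.

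Apply Lemma 2 on $[0,t]$ to $\nu^{r^*}$ and $\nu^{r^*+h}$. Then $\mathrm{Rem}(h)_t=\mathbb E[\phi(X_t)(L-1-M)]$, whose norm is at most $\rho_t$ if $\rho_t\le1$. If $\rho_t>1$, then (5) and the bound on $(Rh)_t$ give $\|\mathrm{Rem}(h)_t\|\le2\sqrt{\rho_t}\le2\rho_t$. ∎

**Proof of Proposition 12.** (a) Order the intervals in time, let $(\mathrm{Id}+R)h=u$, and put $n_j=\|\mathbf 1_{I_1\cup\dots\cup I_j}h\|_T$. By causality,
$$\|\mathbf 1_{I_j}h\|_T\le\kappa_{I_j}\big(\|u\|_T+\sqrt\tau\,n_{j-1}\big).$$
Hence $n_j+\|u\|_T\le(1+\sqrt\tau\,\kappa_{I_j})(n_{j-1}+\|u\|_T)$, and we iterate.

(b) Let $h$ be supported in $I$, put $v=Rh$, and suppose $h+v=u$ on $I$. By Lemma 4, $-R$ is the derivative of $\Phi$ at $r^*$. Differentiating (2) pathwise therefore gives $v_t=\mathbb E[\nabla\phi(X_t)z_t]$, where $z$ vanishes before $I$ and
$$\dot z_t=-\nabla^2(G+\langle r^*_t,\phi\rangle)(X_t)\,z_t+\nabla\phi(X_t)^*h_t .$$
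On $I$ it follows that
$$\frac d{dt}\mathbb E|z_t|^2\le2\Lambda_t\mathbb E|z_t|^2+2\langle v_t,u_t-v_t\rangle\le2\Lambda_t\mathbb E|z_t|^2+\|u_t\|^2-\|v_t\|^2 .$$
Multiplying by the integrating factor and integrating gives $\int_I\|v_t\|^2dt\le e^{2\int_I\Lambda}\int_I\|u_t\|^2dt$. The claim follows from $h=u-v$.

(c) We may centre $\phi(X_t)$ in (3). For $h$ supported in $I$, Cauchy–Schwarz then gives
$$\|(Rh)_t\|^2\le\frac{\|\Sigma_t\|_{\rm op}}{2\lambda}\int_I\langle h_s,\Theta_sh_s\rangle\,ds .$$
Integrating over $t\in I$ shows that $\|\mathbf 1_IR\mathbf 1_I\|_{\rm op}\le1/2$. ∎

**Proof of Theorem 13.** We build an instance with polynomial bounds and normalize it at the end. All estimates are for large $k$. Set
$$t_j=3kj,\quad T=3k(k+1),\quad \gamma=1/T,\quad \delta=4^{-k},\quad \xi=e^{-k^2/4},\quad 0\le\lambda\le T^{-6}.$$

*The instance.* Fix three smooth functions that do not depend on $k$:

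- $\chi$ is odd, $\chi(a)=a$ on $[-2,2]$, $0\le\chi'\le1$, and $\chi$ is constant on $[3,\infty)$.
- $\psi$ is odd, $\psi=0$ on $[-4,4]$, $\psi=1$ on $[5,\infty)$, and $0\le\psi'\le2$.
- $U$ is even, $U(a)=a^2/2$ on $[-8,8]$, $0\le U\le41$, and $U$ is constant on $[9,\infty)$.

Let $q(s)=T\chi(s/T^3)$. A neuron has weights $(a_0,\dots,a_k,s)$ and the following outputs in $\mathcal H=\mathbb R^{2k+2}$.

| Output | Label |
|---|---|
| $\gamma\chi(a_j)-\psi(a_{j-1})$, for $1\le j\le k$ | $0$ |
| $\psi(a_k)$ | $0$ |
| $U(a_j)-q(s)$, for $1\le j\le k$ | $-t_j$ |
| $q(s)$ | $T^4$ |

The initial coordinates are independent. The weights $a_1,\dots,a_k,s$ are uniform on $[-1,1]$. The modulus $|a_0|$ is uniform on $[6,8]$, and the sign of $a_0$ is independent of it with mean $\delta$.

We first study a neuron of the infinite-width system. Let $\mathcal E$ be the event that every coordinate of $\sqrt{2\lambda}B$ stays in $[-T^{-2},T^{-2}]$ up to time $T$. Then
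$$\mathbb P(\mathcal E^c)\le2(k+2)e^{-T/4}\le\xi/6 .$$
Define
$$m_j(t)=\mathbb E\,\psi(a_j(t)),\qquad \alpha_j(t)=\mathbb E\,q(s_t)-t_j-\mathbb E\,U(a_j(t)).$$

*The coordinate $s$ is a clock.* We have $|\alpha_j|\le5T$. The drift of $s$ is
$$q'(s)\Big(T^4-\mathbb E\,q(s_t)-\sum_j\alpha_j\Big)=q'(s)\big(T^4+O(kT)\big).$$
Since $q(s)=s/T^2$ for $|s|\le2T^3$, on $\mathcal E$ we get $|q(s_t)-t|\le1/2$ for all $t\le T$. Therefore
$$|\alpha_j(t)-(t-t_j)|\le42. \tag{6}$$

*The induction.* We claim that for $0\le j\le k$ there is a number $p_j\le1$ with
$$p_j\ge\min\{4^j\delta,\,3/4\},\qquad |m_j(t)-p_j|\le\xi\quad\text{for all }t\ge t_j+2k. \tag{7}$$
On $\mathcal E$ the coordinate $a_0$ has no drift and $\psi(a_0)$ is constant. So (7) holds for $j=0$ with $p_0=\delta$.

Assume (7) for $j-1$, and write $p=p_{j-1}\ge\delta$, $a=a_j$ and $\alpha=\alpha_j$. Then
$$da=\big[\alpha U'(a)+h\chi'(a)+g\psi'(a)\big]dt+\sqrt{2\lambda}\,dB,\qquad h(t)=\gamma m_{j-1}(t)-\gamma^2\,\mathbb E\chi(a(t)).$$
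Here $g$ is deterministic, $|g|\le2$ and $|h|\le2\gamma$. With the same initial value and noise, define
$$d\ell=\big[\alpha\ell+h\chi'(\ell)\big]dt+\sqrt{2\lambda}\,dB .$$
The processes $a$ and $\ell$ agree until their modulus reaches $4$.

*Step 1: behaviour on $\mathcal E$.* The process $z=\ell-\sqrt{2\lambda}B$ satisfies $|\dot z-\alpha z|\le7/T$. By (6), $\alpha\le-1$ up to time $t_j-43$, so $|z(t)|\le e^{-t}+7/T$ there. On $[t_j-43,t_j+50]$ we have $|\alpha|\le92$, so $|z|=O(1/T)$. Thus $|\ell|<2$ up to time $t_j+50$.

After that time $\alpha\ge8$. Each of $a$ and $\ell$ then has outward drift at least $1$ whenever its modulus lies in $[1,8]$, while the noise oscillates by at most $2T^{-2}$. This has two consequences.

- (i) After reaching modulus $4$, both processes stay beyond $3$ on the same side. Hence $\chi(a)=\chi(\ell)$ at all times.
- (ii) If $|\ell|$ reaches $2$ at time $\sigma$, both processes keep that sign afterwards, and $|a|\ge5$ from time $\sigma+6$ on.

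*Step 2: the force is close to $\gamma p$.* Let $W(t)=\exp(-\int_{t_j}^t\alpha)$. By (6),
$$\int_0^T(W+W^2)\le C,\qquad \int_{t_j}^{t_j+1}W\ge c,\qquad W(t)\le e^{-k^2/3}\ \text{ if }|t-t_j|\ge k .$$
Variation of constants gives
$$W(t)\ell(t)=W(0)a(0)+Z(t)+\int_0^tWh\,\chi'(\ell),\qquad Z(t)=\sqrt{2\lambda}\int_0^tW\,dB. \tag{8}$$
The variable $W(0)a(0)+Z(t)$ is symmetric, and $\chi$ is odd and $1$-Lipschitz. Together with (i), this gives
$$|\mathbb E\chi(a(t))|\le\frac1{W(t)}\int_0^TW|h|+\xi .$$
Let $A=\int_0^TW|h-\gamma p|$. The induction hypothesis gives $|m_{j-1}(t)-p|\le\xi$ for $t\ge t_j-k$. Hence
$$A\le C\xi+\gamma^2T\,(A+C\gamma p).$$
Since $\gamma^2T=1/T$ and $\xi=o(\gamma\delta)$, we obtain $A=o(\gamma p)$, uniformly in $j$ and $\lambda$.

*Step 3: almost every neuron chooses a side.* Put $t^*=t_j+k$ and $p_j=\mathbb E\operatorname{sign}\ell(t^*)$. If $|\ell|<2$ throughout $[0,t^*]$, the last integral in (8) at time $t^*$ equals the deterministic number $x=\int_0^{t^*}Wh$. Step 2 gives $x\ge c\gamma p$. On this event, (8) yields $|Z(t^*)+x|\le3e^{-k^2/3}$.

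A centred Gaussian density is at most $1/|u|$ at any point $u$. So this event has probability at most $Ce^{-k^2/3}/(\gamma\delta)\le\xi/3$, and it is empty if $\lambda=0$. On the rest of $\mathcal E$, (ii) gives $\psi(a(t))=\operatorname{sign}\ell(t^*)$ for all $t\ge t_j+2k$. This proves the second part of (7).

*Step 4: amplification.* We have $\chi'\ge0$ everywhere, and on $\mathcal E$ we have $\chi'(\ell)=1$ during $[t_j,t_j+1]$. So on $\mathcal E$,
$$\int_0^{t^*}Wh\,\chi'(\ell)\ge\gamma p\int_{t_j}^{t_j+1}W-A\ge c\gamma p .$$
Also $W(0)=o(\gamma p)$, and $Z(t^*)$ is a centred Gaussian with variance at most $CT^{-6}$. For a standard Gaussian $\Gamma$, equation (8) now gives
$$p_j\ge2\,\mathbb P(\ell(t^*)>0)-1\ge\mathbb P(|\Gamma|\le cT^2p)-\xi\ge\min\{4p,\,3/4\}.$$
The last step uses $\mathbb P(|\Gamma|\le u)\ge\min\{u/2,0.9\}$. This completes the induction. In particular, the infinite-width output $m_k(T)$ is at least $1/2$.

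*Finite width.* Suppose first that the sign of $a_0$ is unbiased. The law of the width-$N$ system is then invariant under negating $a_0,\dots,a_k$ in every neuron. So the output $\frac1N\sum_i\psi(a^i_k(T))$ is nonpositive with probability at least $1/2$.

Restoring the bias changes the initial law, and hence the path law, by at most $N\delta\le2^{-k}$ in total variation. Therefore $\|f^N_T-f_T\|\ge1/2$ with probability at least $1/3$.

Finally, the labels, $\phi$, and the first two derivatives of $\phi$ all have norm at most $T^5$. Apply Remark 1 with $m=T^5$. The normalized instance has horizon $T^{11}$, allows every temperature in $[0,T^{-16}]$, and has error at least $T^{-5}/2$. Since $T\le4k^2$, the theorem holds with $C_0=33$. ∎
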